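# Training Neural Networks with DropConnect in Subcubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

DropConnect (Wan et al., 2013) draws a separate weight mask for every training example. For an $n\times n$ layer and a mini-batch of $n$ examples this takes $n^3$ random bits, which appears to rule out fast matrix multiplication. We show that the cubic cost can be avoided. For arbitrary weights, data and loss in any fixed word length, the outputs of the forward and backward passes can be sampled jointly in time $O(n^{3-\epsilon})$, to any prescribed inverse-polynomial error in total variation. A training run of polynomial length can therefore be reproduced bit for bit with high probability. For word lengths as large as a small power of $n$, masks that never look at the data give error close to $n^{-1/2}$ per step. For the forward pass alone, polylogarithmically many dense products suffice to reproduce 99% of the entries exactly.

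## 1. Introduction

Mini-batch training is efficient because all examples share one weight matrix, so that each pass through a layer is a single matrix product. Weight noise breaks this sharing. Wan et al. (2013) report that DropConnect regularizes well only when every example has its own mask, and they store the resulting three-dimensional array explicitly. Their optimized kernel is about ten times slower than their dense reference.

Later work avoids the cost by changing the noise. One mask can be shared by the mini-batch (Merity et al., 2018). The pre-activations can be drawn from Gaussians (Wang and Manning, 2013), which is exact for Gaussian weights (Kingma et al., 2015) but not for masks. The closest work to ours is Flipout (Wen et al., 2018), which gives each example a correctly distributed mask using two dense products. Its masks are dependent, and its gradient variance contains a term that does not decay with the batch size.

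In this paper we ask whether DropConnect itself needs cubic time, and show that it does not. We know of no earlier subcubic method whose worst-case total variation error is even bounded away from 1. The results are asymptotic, and we claim no practical speedup.

## 2. Motivation

Consider a layer with an $n\times n$ weight matrix $W$ and inputs $v_1,\dots,v_n$. We index output units by $i$, input units by $j$ and examples by $t$. Given masks $M_t$, a training step computes

$$u_t=(M_t\star W)v_t,\qquad \Delta_t=\delta_t(u_t),\qquad h_t=(M_t\star W)^T\Delta_t,\qquad G=\sum_t M_t\star(\Delta_tv_t^T), \tag{1}$$

where $\star$ is the entrywise product. The function $\delta_t$ is arbitrary. It stands for the activation, the later layers, the label, the loss and any rounding. The vector $h_t$ is passed down to the feature extractor, and $G$ is the weight gradient. We call $(u,h,G)$ the *outcome* of the step. Under DropConnect the bits $M_{ijt}$ are independent $Bernoulli(p)$. We fix a dyadic rational $p\in(0,1)$, such as $1/2$.

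The step has *word length* $L$ if the entries of $W$, $v_t$ and $\delta_t(\cdot)$ are integers of absolute value below $2^L$. Sums are accumulated exactly. After scaling, this covers every fixed number format. Each sum or partial sum in (1) takes at most $e^\ell$ values, where

$$\ell=\ln(2n4^L).$$

*Cost* counts random bits and operations on $O(\ell)$-bit integers. It excludes the evaluation of $\delta_t$, which belongs to the rest of the network. The notation $\tilde O$ hides powers of $\log n$.

### 2.1. Simulation

An algorithm *simulates* a step with error $\xi$ if, for all $W$, $v$ and $\delta$, its output is within total variation distance $\xi$ of the DropConnect outcome. Equivalently, the two can be coupled so that all $3n^2$ numbers agree, except with probability $\xi$.

The outcome has only $O(n^2\ell)$ bits, so it reveals little about most mask bits. Which bits it does reveal depends on the data, on the nonlinear functions $\delta_t$, and on arithmetic relations among the weights.

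### 2.2. Shared Masks and Flipout

For $p=1/2$, Flipout uses $M_{ijt}=A_{ij}\oplus B_{jt}\oplus C_{it}$ with uniform bits $A,B,C$. Let $W_{ij}=1$ for $i,j\le2$ and $W_{ij}=0$ otherwise, and let all inputs equal 1. Then $u_{1t}+u_{2t}$ has the same parity for every $t$. Under DropConnect this happens with probability $2^{1-n}$. So Flipout has error at least $1-2^{1-n}$, and so does a shared mask.

Section 3 describes our masks, Section 4 states the error bounds, and Section 5 shows how to compute with the masks. The remaining proofs are in the appendix.

## 3. Model Description

Choose $\Sigma=\mathbb F_2^\kappa$ and a map $\phi:\Sigma\to\{0,1\}$ of mean $p$. The construction has two parameters: a constant $k$, and $s=4^m$ with $m$ a large multiple of 9. Put

$$c_k=4^{9k+3},\qquad N=s^{c_k},\qquad K=\lceil n/N\rceil .$$

We require $N\le n$, and pad with zeros so that $s$ divides $n$. The mask is $M_{ijt}=\phi(X_{ijt})$, where $X$ is built from four components.

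1. **Groups.** Split the examples into $s$ fixed *sub-batches* of equal size, and shuffle each independently. The examples occupying the same place in the $s$ shuffles form a *group*.
2. **Patterns.** For each weight $(i,j)$ and each group, draw a uniform polynomial of degree below $k$ over $\mathbb F_s$. Its $s$ values, truncated to $\kappa$ bits, give symbols $A_{ijt}$ for the examples in the group. There are at most $s^k$ such *patterns*. A random pattern is *$k$-wise uniform*: any $k$ of its symbols are independent and uniform (Joffe, 1974).
3. **Shifts.** Send each row $i$ to one of $K$ buckets $I(i)$, and each column $j$ to one of $K$ buckets $J(j)$, independently and uniformly. With independent uniform symbols $B^I_{jt}$ and $C^J_{it}$, set
$$X_{ijt}=A_{ijt}+B^{I(i)}_{jt}+C^{J(j)}_{it}. \tag{2}$$
4. **Redrawing.** Replace each $X_{ijt}$ by a fresh uniform symbol, independently with probability $1/s$.

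### 3.1. Training

Training can use these masks as they are. For a smaller error we add a *pilot*, which marks a small set of weights to receive fully independent bits.

Fix an example $t$ and a mask $M$, and compute $\Delta_t$ by (1). The *type* of $(i,j)$ is $(W_{ij},v_{jt},\Delta_{it})$. A pair $(i',j')$ is a *switch* for $(i,j)$ if the four positions in $\{i,i'\}\times\{j,j'\}$ have the same type and

$$(M_{ij'},M_{i'j},M_{i'j'})=(1,1,0)\ \text{ (on)}\qquad\text{or}\qquad(0,0,1)\ \text{ (off)}.$$

This forces $i'\ne i$ and $j'\ne j$. With $\Delta_t$ held fixed, turning a switch on has the same effect on $u_t$ and $h_t$ as raising $M_{ij}$ by one, as in the interchanges of Ryser (1957). Let $x_{ij}$ and $y_{ij}$ count the switches that are on and off. The weight is *exposed* if

$$x_{ij}+y_{ij}<n^{2-1/12}\qquad\text{or}\qquad|x_{ij}-p(x_{ij}+y_{ij})|>n^{2-1/6}. \tag{3}$$

> **Algorithm 1: Training step**
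>
> 1. *Pilot (optional).* Repeat $\lceil n^{1/96}\rceil$ times: pick a uniform example and a fresh DropConnect mask, and mark all exposed weights.
> 2. Draw the groups, patterns, shifts and redrawn symbols. Also redraw every symbol of every marked weight.
> 3. *Forward pass.* Compute $u$ as in Section 5, and set $\Delta_t=\delta_t(u_t)$.
> 4. *Backward pass.* Compute $h$ and $G$ as in Section 5.

### 3.2. Inference

Inference needs only samples of $u$, for which Wan et al. use a moment-matched Gaussian. The following procedure targets the true discrete distribution and uses only ordinary dense products. Let $p_0=\min(p,1-p)$.

> **Algorithm 2: Forward pass with tolerance $\alpha$**
>
> 1. Shuffle the columns $j$ and cut them into consecutive pieces. A piece preceded by $n'$ columns has size $\max(1,\lfloor p_0n'/\ell\rfloor)$, except that the last may be shorter. This gives $Q=O(\ell\log n)$ pieces.
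> 2. Draw $Z=\lceil(2Q/\alpha)^2\rceil$ independent $n\times n$ DropConnect masks $M^{(a)}$.
> 3. For each piece $J$ and each $a$, compute $\sum_{j\in J}M^{(a)}_{ij}W_{ij}v_{jt}$ for all $i,t$ by one dense product.
> 4. For each $(i,t)$ and each piece, pick an independent uniform $a$. Output the sum $\tilde u_{it}$ of the $Q$ selected values.

## 4. Simulation Bounds

**Theorem 1 (Masks Independent of the Data).** *Fix $0<\gamma<1/2$ and $k\ge100/\gamma$. There are $\epsilon>0$ and a choice of $s$ such that, for large $n$ and every $L\le n^\epsilon$, Algorithm 1 without the pilot simulates a DropConnect step with error at most $n^{-1/2+\gamma}$, at expected cost $O(n^{3-\epsilon})$.*

**Theorem 2 (Arbitrary Polynomial Accuracy).** *Fix $\beta>0$ and $k\ge800(\beta+4)$. There are $\epsilon>0$ and a choice of $s$ such that, for large $n$ and every $L\le(\log_2n)/400$, Algorithm 1 with the pilot simulates a DropConnect step with error at most $n^{-\beta}$, at expected cost $O(n^{3-\epsilon})$.*

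Theorem 2 covers every fixed word length. In the model of Wan et al., the parameters after a step are determined by the earlier state, the mini-batch and the outcome. Coupling step by step, a run of $n^{\beta-1}$ steps agrees with DropConnect in every bit of every iterate, with probability at least $1-1/n$.

In both theorems the masks of any $k$ examples are exactly independent DropConnect masks. Each entry of the outcome is a sum of terms that involve one example each. So all moments of order at most $k$, including the mean and covariance of the gradient, are exact.

Some limit on the word length is needed. If $L=n$, $W_{ij}=2^{j-1}$ and all inputs equal 1, then $u$ lists the entire mask, and any simulation with error $1/2$ needs $\Omega(n^3)$ random bits.

**Theorem 3 (Forward Pass).** *For every $L$ and $0<\alpha<1$, Algorithm 2 uses $O(\alpha^{-2}\ell^3\log^3n)$ dense products of dimensions at most $n$. Its output can be coupled with a DropConnect forward pass $u$, whose entries are independent, so that $\Pr[\tilde u_{it}\ne u_{it}]\le\alpha$ for all $i,t$.*

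This task is essentially as hard as Boolean matrix multiplication. For zero-one inputs and $\alpha=p/3$, the outputs of $O(\log n)$ runs reveal the Boolean product with high probability.

## 5. Implementation Details

We must evaluate (1) without listing the mask. We use the thin-product algorithm of Alman and Vassilevska Williams (2026) in the following form.

**Lemma 1 (Thin Products).** *Let $k,s,N$ be as in Section 3. Any $w$ prescribed entries of the product of an $N\times s$ and an $s\times N$ matrix are computed by an arithmetic circuit over $\mathbb Z$ of size $\tilde O(N^2s^{-k}+w\sqrt s)$. The circuit can be built at the same cost.*

This is their algorithm with a deeper recursion, and we claim no novelty for it. Since we need arbitrarily large $k$, Section 7.5 includes a proof.

**The weight gradient.** Treat $\Delta$ and $v$ as variables, and first ignore redrawing. Cut each bucket into chunks of size at most $N$, giving $O(n/N)$ chunks. A *tile* consists of a row chunk, a column chunk and a group. Within a tile the bucket superscripts in (2) are constant. If weight $(i,j)$ has pattern $a$, the tile contributes to $G_{ij}$ the amount

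$$\sum_t\phi(a_t+B_{jt}+C_{it})\Delta_{it}v_{jt}=\sum_{y\in\Sigma}\sum_t\big[\phi(a_t+y+C_{it})\Delta_{it}\big]\big[\mathbf 1(B_{jt}=y)v_{jt}\big].$$

For fixed $a$ and $y$ this is a thin product, and we want only the entries whose pattern is $a$. These sets of entries partition the weights of the tile. Summing Lemma 1 over the $s^k$ patterns gives cost $\tilde O(N^2\sqrt s)$ for each of the $O(n^3/(N^2s))$ tiles.

Each redrawn symbol adds one correction term. The redrawn positions are generated from geometric gaps, which can be sampled exactly in expected polylogarithmic time each (Bringmann and Friedrich, 2013). Patterns and shifts take $\tilde O(n^3/s)$ random bits.

**The other two outputs.** Put $\Psi=\sum_{ij}W_{ij}G_{ij}$. Then $u_{it}=\partial\Psi/\partial\Delta_{it}$ and $h_{jt}=\partial\Psi/\partial v_{jt}$. Reverse-mode differentiation computes all partial derivatives with constant overhead (Baur and Strassen, 1983). The first derivative does not depend on $\Delta$, so it can be evaluated before $\Delta$ is known. We compute modulo a power of two just above $2n4^L$.

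Apart from the pilot, the expected cost is therefore

$$\tilde O\big(n^3/\sqrt s+n\cdot\#\{\text{marked weights}\}\big). \tag{4}$$

## 6. Discussion

We have shown that a fresh mask for every example does not force cubic cost. Table 1 compares the guarantees.

| Method | Word length | Cost | Worst-case error |
|---|---|---|---|
| Explicit masks | any | $\Theta(n^3)$ | $0$ |
| Shared mask, Flipout | any | $O(1)$ dense products | $\ge1-2^{1-n}$ |
| Theorem 1 | $\le n^\epsilon$ | $O(n^{3-\epsilon})$ | $\le n^{-1/2+\gamma}$ |
| Theorem 2 | $\le(\log_2n)/400$ | $O(n^{3-\epsilon})$ | $\le n^{-\beta}$ |

*Table 1. Simulation of a full training step with $p=1/2$.*

Our savings $\epsilon$ are extremely small, of order $2^{-O(k)}$. The analysis also assumes that $\delta_t$ sees only its own example, which excludes batch normalization. It remains open whether a full step can be simulated in subcubic time with zero error, or with vanishing error at nearly the cost of a dense product.

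## 7. Appendix

### 7.1. Preliminaries

Entropy $H$ and mutual information $I$ are in nats.

**Definition 1 (Influence).** *Let $F$ assign a probability vector to each $x\in\Sigma^\Gamma$, where $\Gamma$ is a finite set of positions. Let $\mathbf E_e$ average over position $e$. The influence of $e$ is $\lambda(e)=\mathbf E\|F(X)-\mathbf E_eF(X)\|_1$ for uniform $X$.*

The idea of combining limited independence with noise is due to Haramaty et al. (2018). The stopped expansion in the next proof is in the style of Forbes and Kelley (2018).

**Lemma 2 (Replacement).** *Let $F_1,\dots,F_s$ have influences $\lambda_1,\dots,\lambda_s$. Let $X^1,\dots,X^s\in\Sigma^\Gamma$ be random, such that the cells $(X^1_e,\dots,X^s_e)$ are independent over $e$ and each is $k$-wise uniform. Making cell $e$ uniform changes $\mathbf E\bigotimes_rF_r(X^r)$, in $\ell_1$ norm, by at most*

$$\sum_{|S|=k}\ \prod_{r\in S}\lambda_r(e).$$

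*Proof.* Write $F_r=\mathbf E_eF_r+D_r$. Expand the tensor product from left to right, and stop a branch as soon as it has picked $k$ factors $D_r$. A branch that never stops depends on fewer than $k$ symbols of cell $e$, so its expectation is unchanged.

There is one stopped branch for each $k$-set $S$. Its expectation is zero once the cell is uniform. Its norm is $\prod_{r\in S}\|D_r(X^r)\|_1$, because the other factors are probability vectors. Before the change, the $X^r$ with $r\in S$ are independent and uniform, so this norm has expectation $\prod_{r\in S}\lambda_r(e)$. □

**Lemma 3 (Total Influence).** *Let $X$ be uniform on $\Sigma^\Gamma$. Let $\mathcal R$ contain each position independently with probability $1/s$, and obtain $\tilde X$ by redrawing $X$ on $\mathcal R$. Let $Y$ be a function of $\tilde X$, and let $F(x)$ be its law given $X=x$. Then*

$$\lambda(e)^2\le2s\,\mathbf E_{\mathcal R}\big[\mathbf 1(e\in\mathcal R)\,I(\tilde X_e;Y\mid\tilde X_{\Gamma\setminus\mathcal R})\big], \tag{5}$$

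*where the information is computed with $\mathcal R$ fixed. For every $\Gamma'\subseteq\Gamma$,*

$$\sum_{e\in\Gamma'}\lambda(e)^2\le2s\,H(Y\mid\tilde X_{\Gamma\setminus\Gamma'}). \tag{6}$$

*Proof.* By convexity, $\lambda(e)^2$ is at most the average over $\mathcal R$ of the squared influence with $\mathcal R$ fixed. That quantity is zero if $e\in\mathcal R$. Otherwise Pinsker's inequality bounds it by $2I(\tilde X_e;Y\mid\tilde X_{\Gamma\setminus(\mathcal R\cup\{e\})})$. The law of $(\tilde X,Y)$ does not depend on $\mathcal R$, and the set $\mathcal R$ is at most $s$ times as likely as $\mathcal R\cup\{e\}$. This gives (5).

Put $E=\mathcal R\cap\Gamma'$. Since the symbols of $\tilde X$ are independent,

$$\sum_{e\in E}I(\tilde X_e;Y\mid\tilde X_{\Gamma\setminus\mathcal R})\le I(\tilde X_E;Y\mid\tilde X_{\Gamma\setminus\mathcal R})\le I(\tilde X_E;Y\mid\tilde X_{\Gamma\setminus E})\le H(Y\mid\tilde X_{\Gamma\setminus\Gamma'}).$$

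Summing (5) gives (6). □

### 7.2. Bound Derivation

**Definition 2 (Load).** *Let $Y^r$ consist of $u_t$ and $h_t$ for the examples of sub-batch $r$, together with their total contribution to $G$. For $t$ in this sub-batch, let $\lambda_{ijt}$ be the influence of position $(i,j,t)$ on $Y^r$, with redrawing as in Lemma 3. The load of a weight is $\Lambda_{ij}=\frac1n\sum_t\lambda_{ijt}^2$. Given $\eta>0$, the weight is light if $\Lambda_{ij}\le\eta^2$, and heavy otherwise.*

The outcome is a function of $Y^1,\dots,Y^s$. The loads do not depend on any random choice of the algorithm.

**Lemma 4 (Light Weights).** *Fix the buckets and the marked weights. Giving independent uniform symbols $A_{ijt}$ to all light weights changes the law of the outcome by at most $n^3(s\eta)^k$ in total variation.*

*Proof.* Condition on the shuffles and on $B,C$. Each pair of a weight and a group defines a cell with one symbol from each sub-batch. The cells are independent and $k$-wise uniform, and those of marked weights may be taken to be uniform. Redrawing acts independently on the sub-batches. So Lemma 2 applies to the light cells one after another.

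Now average its bound over the shuffles. The members of a group are independent and uniform in their sub-batches. A cell of a light weight $(i,j)$ therefore contributes at most

$$\sum_{|S|=k}\prod_{r\in S}\Big(\frac sn\sum_{t\text{ in sub-batch }r}\lambda_{ijt}\Big)\le\Big(\frac sn\sum_t\lambda_{ijt}\Big)^k\le(s\eta)^k.$$

There are at most $n^3$ cells. □

We view the heavy weights as the edges of a bipartite graph between rows and columns.

**Lemma 5 (Heavy Weights).** *Any set $I$ of rows and set $J$ of columns span at most $q(|I|+|J|)$ heavy weights, where $q=4s^2\ell/\eta^2$.*

*Proof.* In one sub-batch, let $\Gamma'$ consist of the positions with $(i,j)\in I\times J$. Given the symbols outside $\Gamma'$, the value $Y^r$ is determined by the contributions of $\Gamma'$ to $u$, $h$ and $G$. Indeed, the first of these determines every $u_t$, hence every $\Delta_t$, and hence all contributions from outside $\Gamma'$.

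The contributions of $\Gamma'$ consist of $(|I|+|J|)n/s+|I||J|$ partial sums, each of entropy at most $\ell$. Summing (6) over the sub-batches gives

$$\sum_{I\times J}\Lambda_{ij}\le2s\ell\big(|I|+|J|+s|I||J|/n\big)\le4s^2\ell(|I|+|J|).\qquad\square$$

**Lemma 6 (Cycles).** *Take a bipartite graph on $n+n$ vertices in which every vertex set $V$ spans at most $q|V|$ edges, with $q\ge1$. Assign rows and columns independently and uniformly to $K$ buckets, where $K^2\ge4qn$. The probability that some cycle has all its rows in one bucket and all its columns in one bucket is at most*

$$20q^3nK^{-3/2}+16q^3n^3K^{-4}.$$

*Proof.* A cycle of length $2l$ is determined by a list of $l$ alternate edges, so there are at most $(2qn)^l$ of them. Each has the stated property with probability $K^{2-2l}$. The sum over $l\ge3$ is at most $16q^3n^3K^{-4}$.

For 4-cycles, order the vertices by repeatedly removing one of minimum degree. Each vertex then has at most $2q$ later neighbors. For two vertices on the same side, let $c$ count their common neighbors, and let $c'$ count the common neighbors that precede both. Then $c\le c'+4q$, and the sum of $c'$ over all pairs is at most $2n(2q)^2/2=4q^2n$.

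In a 4-cycle, the two neighbors of the earliest vertex form a pair with $c'\ge1$, and hence with $c\le5qc'$. The probability that such a pair shares a bucket, and that two of its common neighbors also share one, is at most

$$K^{-1}\min(1,c^2/K)\le cK^{-3/2}.$$

Summing over these pairs gives $20q^3nK^{-3/2}$. □

**Proof of Theorem 1.** Take $\eta=n^{-\gamma/10}$ and the largest admissible $s$ with $N\le n^{\gamma/20}$. Then $s=\Theta(n^{\gamma/(20c_k)})$. With $\epsilon=\gamma/(50c_k)$, the cost (4) is $O(n^{3-\epsilon})$, and $L\le n^\epsilon$ gives $\ell=O(s)$.

Since $s\eta\le n^{-\gamma/20}$, Lemma 4 lets us give the light weights independent uniform $A_{ijt}$, with error at most $n^{-2}$.

In Lemma 5 we have $q^3=O(s^9n^{3\gamma/5})=O(Nn^{3\gamma/5})$, and $K^2\ge4qn$ for large $n$. By Lemma 6, the heavy weights form a forest within every pair of buckets, except with probability

$$O\big(N^{5/2}n^{3\gamma/5-1/2}+N^5n^{3\gamma/5-1}\big)=o(n^{\gamma-1/2}).$$

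Fix buckets with this property. For each $t$ and each pair of buckets $(I,J)$, the shifts $C^J_{it}$ for $i\in I$ and $B^I_{jt}$ for $j\in J$ are independent uniform labels on the vertices of the forest. No other triple $(t,I,J)$ uses them. Removing leaves one at a time shows that the sums of labels along the edges are independent and uniform.

By (2), all heavy symbols are therefore independent and uniform. Given these symbols and the shifts, the light symbols are independent and uniform too. So the modified mask has exactly the DropConnect law. Adding the two errors proves the theorem. □

### 7.3. The Pilot

There are at most $\tau=8^{L+1}$ types.

**Lemma 7 (Exposed Weights).** *For any example and a DropConnect mask, the expected number of exposed weights is $O(\tau n^{2-1/48})$. They can be listed using $O(\tau)$ dense products.*

*Proof.* Let $T$ be the indicator matrix of one type, and put $T_1=M\star T$ and $T_0=T-T_1$. On positions of this type, the switch counts are the entries of

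$$x=T_1T_0^TT_1,\qquad y=T_0T_1^TT_0.$$

This proves the second claim.

Let $w$ be the weight value of the type. Although $T$ depends on $M$, the matrix $E=T_1-pT$ is obtained from $E'=(M-p)\star\mathbf 1(W=w)$ by zeroing rows and columns. The entries of $E'$ are independent, centered and bounded by 1. Hence the operator norm satisfies

$$\mathbf E\|E\|^4\le\mathbf E\operatorname{tr}\big((E'E'^T)^2\big)\le2n^3.$$

Put $S=TT^TT$. Replacing one factor at a time shows that $x-p^2(1-p)S$ and $y-p(1-p)^2S$ have Frobenius norm at most $3\|E\|n^2$. Their entrywise $\ell_1$ norms therefore have expectation $O(n^{4-1/4})$. The multiples of $S$ cancel in $x-p(x+y)$. So in expectation $O(n^{2-1/12})$ weights of this type meet the second condition of (3).

Let $T'\le T$ indicate those that meet the first condition, and suppose it has $\theta n^2$ ones. Then $\|T'\|\ge\theta n$, so

$$\theta^4n^4\le\langle T',T'T'^TT'\rangle\le\langle T',S\rangle=O\big(n^{4-1/12}+\|E\|n^3\big).$$

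Thus $\mathbf E\theta=O(n^{-1/48})$. Summing over the types finishes the proof. □

**Lemma 8 (Exposure Controls Load).** *Let $\pi_{ij}$ be the probability that $(i,j)$ is exposed in one pilot trial. If $s\le n^{1/100}$ and $\ell=O(\log n)$, then $\Lambda_{ij}=O(\pi_{ij}+n^{-1/6})$.*

*Proof.* We use (5), in which the mask $M=\phi(\tilde X)$ has independent bits. Since $Y^r$ depends only on $M$, symbols can be replaced by mask bits in the information.

Draw $\nu=\lceil n^{1/3}\rceil$ independent uniform *candidates* $(i',j')$. Call the draw good if their rows and $i$ are all distinct, and their columns and $j$ are all distinct. This has probability $1-o(1)$. Fix a good draw and the set $\mathcal R$.

*A summary of each mask.* Suppose that $(i,j,t)\in\mathcal R$. Call a candidate *live* for $t$ if it is a switch for $(i,j)$ under $M_t$ and its three positions lie in $\mathcal R$. Let $z$ candidates be live, of which $z_1$ are on. The summary $\Xi_t$ records:

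- the set of live candidates;
- the number $M_{ijt}+z_1$;
- all bits of $M_t$ other than $M_{ijt}$ and the bits of live switches.

For the other examples put $\Xi_t=M_t$.

Regard $M_{ijt}$ as one more switch, and redistribute the "on" states among the $z+1$ switches. This preserves $u_t$. It therefore preserves $\Delta_t$, the types, the live set and $h_t$. It also preserves the number of ones in $M_t$, and hence its probability. Conversely, every mask with the same summary arises in this way.

So $\Xi_t$ determines $u_t$ and $h_t$, and

$$\hat p_t:=\Pr[M_{ijt}=1\mid\Xi_t]=\frac{M_{ijt}+z_1}{z+1}.$$

Bounding relative entropy by the $\chi^2$ divergence gives

$$I(M_{ijt};\Xi_t)\le\frac{\mathbf E(\hat p_t-p)^2}{p(1-p)}. \tag{7}$$

*The weight gradient.* The summaries of sub-batch $r$ determine its mask bits outside $\mathcal R$. They also determine all of $Y^r$ except the $3\nu+1$ gradient entries at $(i,j)$ and at the positions of the candidates. The examples are independent. Summing over those in the sub-batch with $(i,j,t)\in\mathcal R$, we get

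$$\sum_tI(M_{ijt};Y^r\mid M_{\Gamma\setminus\mathcal R})\le I\big((M_{ijt})_t\,;\,Y^r,M_{\Gamma\setminus\mathcal R}\big)\le\sum_tI(M_{ijt};\Xi_t)+(3\nu+1)\ell.$$

Average over $\mathcal R$ and the good draws, and sum over $r$. By (5) and (7),

$$\Lambda_{ij}=O\Big(\frac1n\sum_t\mathbf E\big[(\hat p_t-p)^2\,\mathbf 1(\text{good})\bigm|(i,j,t)\in\mathcal R\big]+\frac{s^2\nu\ell}n\Big). \tag{8}$$

*Estimating (8).* Masks that expose the weight contribute $O(\pi_{ij})$. Now fix a mask $M_t$ that does not expose it. In a good draw the candidates occupy disjoint positions, so their membership in $\mathcal R$ can be decided by independent coins of bias $s^{-3}$. With these coins in place, dropping the indicator of goodness can only increase the expectation.

Then $z$ is binomial with $\nu$ trials and success probability at least $n^{-1/12}s^{-3}$. Given $z$, the count $z_1$ is binomial with parameter $x_{ij}/(x_{ij}+y_{ij})$, which is within $n^{-1/12}$ of $p$. Hence

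$$\mathbf E(\hat p_t-p)^2=O\Big(\mathbf E\frac1{z+1}+n^{-1/6}\Big)=O\big(s^3n^{-1/4}+n^{-1/6}\big)=O(n^{-1/6}).$$

The last term of (8) is smaller than this. □

**Proof of Theorem 2.** Take $\eta=n^{-1/400}$ and the largest admissible $s$ with $N\le n$. Then $s=\Theta(n^{1/c_k})$ and $s\le n^{1/800}$.

A weight with $\pi_{ij}>n^{-1/192}$ escapes the pilot with probability at most $\exp(-n^{1/192})$. Every other weight has load $O(n^{-1/192})$ by Lemma 8, and is therefore light for large $n$.

Suppose that all heavy weights are marked. Then the change in Lemma 4 produces exactly the DropConnect law. The total error is at most

$$n^2\exp(-n^{1/192})+n^{3-k/800}\le n^{-\beta}.$$

For the cost, note that $\tau\le8n^{3/400}$. With Strassen's (1969) algorithm the pilot costs $O(\tau n^{1/96+2.81})$. By Lemma 7 it marks $O(\tau n^{2-1/96})$ weights in expectation. Since $3/400<1/96$, both the pilot and (4) cost $O(n^{3-\epsilon})$ for some $\epsilon>0$. □

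### 7.4. The Forward Pass

The argument is a form of soft covering (Wyner, 1975). We use hypercontractivity for independent $Bernoulli(p)$ bits (O'Donnell, 2014, Chapter 10, General Hypercontractivity Theorem). For $\ell>1$ it implies

$$\sum_S(p_0/\ell)^{|S|}\hat f(S)^2\le\|f\|_{1+1/\ell}^2, \tag{9}$$

where $\hat f(S)$ are the coefficients of $f$ in the orthonormal product basis.

**Proof of Theorem 3.** The algorithm uses $QZ$ products. Given the shuffle and the $Z$ masks, the entries $\tilde u_{it}$ are independent, and so are the entries of $u$. We couple them optimally, entry by entry. It suffices to show that the conditional law of $\tilde u_{it}$ has expected total variation distance at most $\alpha$ from the law of $u_{it}$.

Fix $(i,t)$ and a piece $J$. Let $Y$ be the DropConnect sum over $J$ and all earlier pieces. Let $\mu$ be its law, and let $\mu_x$ be its law given that the mask on $J$ equals $x$.

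Replace the pieces by true DropConnect pieces, from first to last. Convolution contracts the $\ell_1$ norm, so replacing $J$ changes the conditional law of $\tilde u_{it}$ by at most $\|\frac1Z\sum_a\mu_{x^a}-\mu\|_1$. Here $x^a$ is row $i$ of $M^{(a)}$ on $J$. By Cauchy–Schwarz and the independence of the $x^a$, the expectation of this norm is at most $\sqrt{\chi/Z}$, where

$$\chi=\mathbf E_x\sum_y\frac{\mu_x(y)^2}{\mu(y)}=\sum_y\mu(y)\sum_{S\subseteq J}\hat f_y(S)^2,\qquad f_y=\frac{\mathbf 1(Y=y)}{\mu(y)}.$$

If $|J|=1$, then $\chi\le2$, since $\Pr[x]\mu_x(y)\le\mu(y)$. Otherwise, condition on the union of $J$ and the earlier pieces. Then $J$ is a uniform subset of relative size at most $p_0/\ell$, so $\Pr[S\subseteq J]\le(p_0/\ell)^{|S|}$. The sum $Y$ takes at most $e^\ell$ values, so (9) and Jensen's inequality give

$$\mathbf E\chi\le\sum_y\mu(y)\,\mu(y)^{-2/(\ell+1)}\le e^{2\ell/(\ell+1)}\le e^2.$$

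Summing over the pieces, the expected total variation distance is at most $eQ/(2\sqrt Z)\le\alpha$. □

### 7.5. Thin Products

**Proof of Lemma 1.** We start from an identity of Schönhage (1981). Take *outer* variables $x_a,y_b$ for $a,b\le3$, and *inner* variables $\xi_{ab},\zeta_{ab}$ for $a,b\le2$. Extend $\xi$ to a $3\times3$ array with zero third column and zero column sums. Extend $\zeta$ with zero third row and zero row sums. Define the bilinear forms

$$P_{ab}=(x_a+\xi_{ab})(y_b+\zeta_{ab}),\qquad P_0=-\Big(\sum_ax_a\Big)\Big(\sum_by_b\Big).$$

Then

$$P_*:=P_0+\sum_{a,b\le3}P_{ab}=\sum_{a,b\le2}\xi_{ab}\zeta_{ab}. \tag{10}$$

*Words.* Put $D=(1+9\cdot4^{9k})m$. Consider words $\sigma$ of length $D$ whose letters are $0$, $*$ or one of the nine pairs $ab$. The form $P_\sigma=\bigotimes_lP_{\sigma_l}$ acts on a left and a right array. Each array has $7^D$ entries, indexed by strings of variables.

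For an $m$-set $S$ of places, the left entries whose inner variables sit exactly on $S$ form a $3^{D-m}\times s$ matrix $X_S$. Define the $s\times3^{D-m}$ matrix $Y_S$ in the same way, and set all other entries to zero. Suppose that $\sigma$ has stars on $S$ and pairs elsewhere. Every monomial of $P_\sigma$ has inner variables on $S$ on both sides, so it vanishes unless its other variables are outer. Thus $P_\sigma$ is an entry of $X_SY_S$, and every entry arises in this way.

*Bands.* Let $F=\lfloor\binom Dm^{1/2}\rfloor$. Pad the input matrices and cut them into row bands and column bands, each made of $F$ blocks of size $3^{D-m}$. Label $F^2$ of the sets $S$ by pairs $(f,f')$. Let $X_S$ be block $f$ of a row band and $Y_S$ block $f'$ of a column band, with zero matrices for unlabeled sets. Each array then depends on a single band.

For a word without stars, $P_\sigma$ is a left linear form times a right linear form. Computing all these linear forms for all bands costs $O(N\cdot70^D)$. This is $O(N^2s^{-k})$ by the choice of $c_k$.

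*Shared values.* Call a word *tidy* if it has at most $8m/9$ letters in $\{0,*\}$ and its zeros precede its stars. Let $n_z=\binom Dz9^{D-z}$. For $1\le z\le m$ we have $n_{z-1}/n_z\le9m/(D-m)=4^{-9k}$. So there are at most $2(m+1)n_ms^{-k}$ tidy words.

Expanding the first star of a tidy word by (10) gives ten tidy words with fewer stars. All tidy values can therefore be computed with $O(1)$ gates each. Since $n_m\le4(F3^{D-m})^2$, the total over all pairs of bands is $O(mN^2s^{-k})$.

*Prescribed entries.* Start from the word of an entry and repeatedly expand the first star. Stop a branch when $m/9$ stars have become pairs, or when no star is left. In the first case the word is tidy, and in the second it costs one multiplication. A terminal word is determined by its new pairs and their places. So the number of terminal words is at most

$$\sum_{z\le m/9}\binom mz9^z\le(81e)^{m/9}\le2^m=\sqrt s.$$

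Each word has length $O(\log n)$, so building the circuit adds only logarithmic factors. □

## References

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

K. Bringmann and T. Friedrich. Exact and efficient generation of geometric random variates and random graphs. In *ICALP*, 2013.

M. A. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. In *FOCS*, 2018.

E. Haramaty, C. H. Lee, and E. Viola. Bounded independence plus noise fools products. *SIAM Journal on Computing*, 47, 2018.

A. Joffe. On a set of almost deterministic k-independent random variables. *Annals of Probability*, 2, 1974.

D. P. Kingma, T. Salimans, and M. Welling. Variational dropout and the local reparameterization trick. In *NIPS*, 2015.

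S. Merity, N. S. Keskar, and R. Socher. Regularizing and optimizing LSTM language models. In *ICLR*, 2018.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics*, 9, 1957.

A. Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10, 1981.

V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik*, 13, 1969.

L. Wan, M. Zeiler, S. Zhang, Y. LeCun, and R. Fergus. Regularization of neural networks using DropConnect. In *ICML*, 2013.

S. Wang and C. Manning. Fast dropout training. In *ICML*, 2013.

Y. Wen, P. Vicol, J. Ba, D. Tran, and R. Grosse. Flipout: Efficient pseudo-independent weight perturbations on mini-batches. In *ICLR*, 2018.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.
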